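# Cramér-type moderate deviations for linear spectral statistics under the generalized spiked model

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the central limit theorem (CLT) for linear spectral statistics (LSSs) of generalized spiked sample covariance matrices to an approximation of tail probabilities with relative error. The entries are real or complex and sub-Gaussian. The number of spikes may be proportional to the sample size $n$, no spectral gap is required, and the test function need not be analytic. For test functions of subquadratic growth, the ratio of the tail at $x$ to the Gaussian tail tends to one for $x=o((nr)^{1/6})$, where $r$ is the effective number of eigenvalues driving the statistic. This zone, which ranges from $n^{1/6}$ to $n^{1/3}$, cannot be enlarged in general. As applications, we obtain asymptotics for the type II errors of the Wilks, Lawley–Hotelling and Bartlett–Nanda–Pillai tests, and we correct earlier formulas for the first and third of these statistics.

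## 1. Introduction

Four standard criteria of multivariate analysis are built from the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of a sample matrix:

- Wilks' statistic $U=\sum_i\log(1+\lambda_i)$;
- the Lawley–Hotelling trace $W=\sum_i\lambda_i$;
- the Bartlett–Nanda–Pillai trace $V=\sum_i\lambda_i/(1+\lambda_i)$;
- Roy's largest root $R=\lambda_1$.

Here the matrix is $B=n^{-1}TXX^*T^*$, where $X$ is $p\times n$ with i.i.d. standardized entries and $T$ is a deterministic $p\times p$ matrix. The population covariance $\Sigma=TT^*$ has eigenvalues $\alpha_1\ge\dots\ge\alpha_p$. The first three criteria are LSSs, that is, they have the form $L_f=\sum_if(\lambda_i)$.

For bounded $\Sigma$, the CLT for LSSs is due to Bai and Silverstein [1]. Bao, Pan and Zhou [3] and Najim and Yao [17] removed its moment-matching conditions. In the generalized spiked model, which goes back to Johnstone [12], the $M$ largest eigenvalues of $\Sigma$ may diverge while the others stay bounded. CLTs for unbounded $\Sigma$ were obtained in [14, 15, 22, 23], and some of these allow $M\to\infty$. Our starting point is the work of Liu, Hu, Bai and Lv [16]. Their Theorem 5.1 is a CLT for a fixed number of bounded or diverging spikes, which they apply to $U,W,V$ and to the power of the corresponding tests.

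A CLT controls absolute errors only. When the spikes diverge, the tests based on $U$, $W$ and $R$ all have power tending to one, so a CLT cannot rank them. Nor can it justify very small significance levels. Both questions require the *relative* error of the Gaussian approximation.

Less is known about such refinements. Cui, Hu, Bai and Hu [7] proved the Kolmogorov rate $n^{-1/2+\epsilon}$ for bounded $\Sigma$ and analytic $f$, assuming ten moments and a Gaussian fourth moment. Döring and Eichelsbacher [10] obtained moderate deviations for eigenvalue counts under four-moment matching. Bao and George [2] obtained Cramér-type corrections for traces of polynomials in Wigner matrices, and Dembo, Guionnet and Zeitouni [8] treated moderate deviations for Gaussian matrices. We know of no relative-error theorem for general LSSs of non-Gaussian sample covariance matrices, even without spikes.

The contributions of this paper are as follows.

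- We replace the weak convergence in [16] by a Cramér-type bound with explicit centering and variance. For subquadratic $f$ it has the optimal zone, and it contains a Berry–Esseen bound of order $n^{-1/2}$.
- We allow $M$ to be a small multiple of $n$. The spikes may be subcritical, critical or diverging, with any multiplicities. Neither moment matching nor a limiting spectrum is needed.
- We obtain relative-error asymptotics for sizes and type II errors. We also show that the variances of $U$ and $V$ stated in [16], and the ranking of $W$ above $R$ there, need correction.

The stronger conclusion has a price. We assume sub-Gaussian entries where [16] assumes four moments; Remark 3.2 shows that some stronger tail condition is unavoidable. We also assume $\log\alpha_1=O(\sqrt n)$ and derivative bounds for $f$ on all of $[0,\infty)$.

The proof uses the column decomposition of [1], the Helffer–Sjöstrand formula as in [17], and partial resampling in the spirit of Chatterjee [4]. Stein's method was applied column by column in [7] and to moderate deviations in [5]. It is combined with Cramér's exponential tilting in [13]. The main additional ingredients here are a bound on tilted conditional third cumulants and resolvent estimates that are uniform in the spike sizes.

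Section 2 describes the model and Section 3 states the results. Section 4 contains the proofs, with the longer calculations deferred to Section 5.

## 2. Model

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm tr}$ for the spectral, Frobenius and trace norms, and $\bar\Phi=1-\Phi$ for the standard normal tail. The columns of $X$ are $\boldsymbol x_1,\dots,\boldsymbol x_n$. Everything may depend on $n$ except the constants $\tau\ge1$, $\tau_l$ and $\gamma$ below. The positive constants $c,C$ depend only on these, and $n$ is assumed large in terms of them.

**Assumption 1.** The $x_{ij}$ are i.i.d., real or complex, with $\mathbb Ex_{11}=0$, $\mathbb E|x_{11}|^2=1$ and $\mathbb E\exp(|x_{11}|^2/\tau)\le2$. Put $\alpha_x=|\mathbb Ex_{11}^2|^2$ and $\beta_x=\mathbb E|x_{11}|^4-\alpha_x-2$.

**Assumption 2.** We have $p\le\tau n$ and $\alpha_1\le\exp(\tau\sqrt n)$. At most $\epsilon_0n$ eigenvalues of $\Sigma$ exceed $\tau$, where $\epsilon_0=\epsilon_0(\tau)\in(0,1/4]$ is a sufficiently small constant.

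**Assumption 3.** The test function is real and has the form $f(x)=\vartheta\log(1+x)+f_1(x)$ with $|\vartheta|\le\tau$. For some $\gamma\ne0$,
$$|f_1^{(l)}(x)|\le\tau_l(1+x)^{\gamma-l},\qquad x\ge0,\ l\ge1.$$

We may take $\gamma=-1$ for $U$ and $V$, and $\gamma=1$ for $W$. All polynomials and all smooth compactly supported functions are also covered.

With $\Lambda=1+\alpha_1$ and $\gamma_+=\max(\gamma,0)$, define
$$w=\Lambda^{\gamma_+},\qquad v^2=1+\frac1n\sum_i(1+\alpha_i)^{2\gamma_+},\qquad u=\frac1n\int_1^{2\Lambda}s^{\gamma-1}\sum_i\frac{\alpha_i^2}{(\alpha_i+s)^2}\,ds,$$
$$r=\frac{nv^2}{w^2},\qquad\delta=\frac{w(u+v)}{nv^2}.$$
Then $1\le r\le Cn$ and $\delta\ge c/n$. If $\gamma<2$, integrating term by term gives $u\le Cv$, so that
$$\delta\asymp(nr)^{-1/2}.\tag{2.1}$$
If $\gamma\ge2$, the sum in $u$ is at most $Cn\min(1,v^{2/\gamma}s^{-2})$, which gives $\delta\le Cn^{-1/\gamma}\log n$. In all cases $\delta\to0$.

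Let $G=T^*T$ and $z\notin[0,\infty)$. Let $\underline m(z)$ be the companion Marchenko–Pastur transform for the full spectrum of $\Sigma$ [20]. It is the Stieltjes transform of a probability measure on $[0,\infty)$, and it satisfies
$$1-b(z)=\frac1n\operatorname{tr}N(z),\qquad b=-z\underline m,\qquad N=\underline mG(I+\underline mG)^{-1}.\tag{2.2}$$
Define functions of $(z_1,z_2)$ by
$$a=\frac1n\operatorname{tr}N(z_1)N(z_2),\qquad\tilde a=\frac1n\operatorname{tr}N(z_1)N(z_2)^\top,\qquad d=\frac1n\sum_iN_{ii}(z_1)N_{ii}(z_2).$$
We will see that $|a|,|\tilde a|<1$. With principal logarithms, put
$$\mathcal M(z)=\sum_i\log(1+\alpha_i\underline m)+n(b-1-\log b)+\tfrac12\log\{1-\alpha_x\tilde a(z,z)\}-\tfrac12\beta_xd(z,z),$$
$$\mathcal K(z_1,z_2)=-\log(1-a)-\log(1-\alpha_x\tilde a)+\beta_xd.$$
For bounded $\Sigma$, expressions of this form are known [3, 11, 17, 24]. Finally, set
$$\eta(z)=\inf_{y\ge0}\frac{|y-z|}{y+1+|z|},$$
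and let $C_0$ be the constant in (4.5) below.

**Lemma 2.1.** Under Assumption 3 there is a complex measure $\nu$ on $\{|z|\le C\Lambda\}\setminus[0,\infty)$, with $\nu(\bar E)=\overline{\nu(E)}$, such that
$$f(x)=f(0)+\int\log(1-x/z)\,\nu(dz),\qquad0\le x\le C_0\Lambda,\tag{2.3}$$
$$\int_{s\le1+|z|<2s}\eta^{-k}\,d|\nu|\le C_ks^\gamma,\qquad s\ge1,\ k\ge0.\tag{2.4}$$

For any measure with these properties, define
$$\mu_f=pf(0)+\int\mathcal M\,d\nu,\qquad\sigma_f^2=\iint\mathcal K(z_1,z_2)\,\nu(dz_1)\nu(dz_2).$$

## 3. Main results

### 3.1. Tail asymptotics for general LSSs

**Theorem 3.1.** Under Assumptions 1–3,
$$|\mathbb EL_f-\mu_f|\le Cv/\sqrt n,\qquad|\operatorname{Var}L_f-\sigma_f^2|\le C\delta v^2.\tag{3.1}$$
Suppose also that $\sigma_f^2\ge v^2/\tau$, and let $Y=(L_f-\mu_f)/\sigma_f$. Then, for $0\le x\le c\min(\sqrt n,1/\delta)$,
$$\left|\log\frac{\mathbb P(Y>x)}{\bar\Phi(x)}\right|+\left|\log\frac{\mathbb P(Y\le-x)}{\bar\Phi(x)}\right|\le C\left\{\frac{1+x}{\sqrt n}+\delta(1+x^3)\right\}.\tag{3.2}$$
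The same bound holds when $L_f$ is standardized by its exact mean and variance.

**Remark 3.1.** By (3.2) and monotonicity of the tails,
$$\sup_x|\mathbb P(Y\le x)-\Phi(x)|\le C(n^{-1/2}+\delta).$$
If $\gamma<2$, this is $O(n^{-1/2})$, and both tail ratios tend to one for $x=o((nr)^{1/6})$. In that case also $\log\mathbb P(Y>x)\sim-x^2/2$ whenever $1\ll x\ll\sqrt n$.

**Remark 3.2 (sharpness).**

(i) Take real Gaussian entries, $f(x)=x$ and $\Sigma=\operatorname{diag}(nI_M,0)$ with $1\le M\le\epsilon_0n$. Then $L_f\sim\chi^2_{nM}$ and $r\asymp M$. By Cramér's theorem [18, Chapter VIII], the logarithm of the exactly standardized upper-tail ratio is asymptotic to $\sqrt2x^3/(3\sqrt{nM})$ for $1\ll x\ll\sqrt{nM}$. So the term $\delta x^3$ is attained for every order of $r$. For $M=1$ and $x=0$, the error has order $n^{-1/2}$. We do not claim that $\delta$ is optimal when $\gamma\ge2$.

(ii) The range $x\le c\sqrt n$ has the right order, even for $U$. Let $p=n$, $\mathbb P(x_{11}=0)=1/2$ and $T=\operatorname{diag}(\sqrt{\alpha_1},1,\dots,1)$. Take $\log\alpha_1=3\sigma\sqrt n$, where $\sigma$ is the limit of $\sigma_U$ in Remark 3.3. The first row of $X$ vanishes with probability $2^{-n}$. On that event $U$ is the null statistic in dimension $p-1$, which equals $\mu_U-\log\alpha_1+O_p(1)$. Hence $\mathbb P(Y\le-2\sqrt n)\ge2^{-n-1}$. At $x=2\sqrt n$ the left side of (3.2) then exceeds $n$, while the right side is $O(\sqrt n)$.

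(iii) Four moments do not suffice. If the entries have power-law tails and $T=I$, one large entry gives $\mathbb P(W-\mathbb EW>\log n)\ge n^{-C}$, which contradicts (3.2).

### 3.2. Asymptotic results for the statistics $U,W,V$

The following assumption rules out a degenerate bulk.

**Assumption 4.** At least $n/\tau$ eigenvalues of $\Sigma$ lie in $[1/\tau,\tau]$.

**Theorem 3.2 ($U$ and $V$).** Under Assumptions 1, 2 and 4, the bound (3.2) holds for $U$ and $V$ with $\delta=1/n$ and
$$\mu_U=\mathcal M(-1),\quad\sigma_U^2=\mathcal K(-1,-1),\qquad\mu_V=\mathcal M'(-1),\quad\sigma_V^2=\partial_1\partial_2\mathcal K(-1,-1).$$
In particular, their tail ratios tend to one for $x=o(n^{1/3})$, uniformly over the permitted spikes.

**Theorem 3.3 ($W$).** Suppose in addition that $\mathbb E|x_{11}|^4\ge1+1/\tau$. Then (3.2) holds for $W$ with $\delta=\alpha_1/\sqrt{n\operatorname{tr}\Sigma^2}$ and
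$$\mu_W=\operatorname{tr}\Sigma,\qquad\sigma_W^2=\frac1n\Big(\operatorname{tr}G^2+\alpha_x\operatorname{tr}GG^\top+\beta_x\sum_iG_{ii}^2\Big).$$

Since $W$ is a sum over independent columns, Theorem 3.3 is close to classical theory. We include it for the comparison of tests. Consider, as in [16],
$$H_0:\Sigma=I\qquad\text{against}\qquad H_1:\alpha_M>1=\alpha_{M+1}=\dots=\alpha_p,\tag{3.3}$$
where $M$ is fixed and $p/n\to c_*\in(0,\infty)$.

**Remark 3.3.** Let $\varrho=(c_*+\sqrt{c_*^2+4})/2$ and $\tilde c=c_*/(1+\varrho)^2$. Under either hypothesis, $b(-1)\to1/\varrho$, and Theorem 3.2 gives
$$\sigma_U^2\to-\log(1-\tilde c)-\log(1-\alpha_x\tilde c)+\beta_x\tilde c,$$
$$\sigma_V^2\to\frac{\tilde c}{c_*^2+4}\left\{\frac1{(1-\tilde c)^2}+\frac{\alpha_x}{(1-\alpha_x\tilde c)^2}+\beta_x\right\}.$$
The series in [16, Theorems 3.1 and 3.3] can be summed with the Catalan generating function. They give the limits $(1+\alpha_x+\beta_x)\tilde c$ and $(1+\alpha_x+\beta_x)\tilde c/(c_*^2+4)$. These keep only the first Fourier mode of the test function and are strictly too small. For Rademacher entries they vanish. Likewise, the bias term $I_1(f_U)$ there sums to zero, whereas the correct limit for real data is $\frac12\log(1-\tilde c)$.

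### 3.3. Power analysis

For $S\in\{U,W,V\}$, reject $H_0$ when $S>\mu_S^0+z_\xi\sigma_S^0$. Here $\bar\Phi(z_\xi)=\xi\le1/2$, and the superscript $0$ means that $\Sigma=I$. Let $P_S$ be the power, and put
$$\varkappa_S=(\mu_S-\mu_S^0-z_\xi\sigma_S^0)/\sigma_S.$$

**Corollary 3.1.** Under the assumptions of Theorem 3.3, the following hold.

(a) The size of each test is $\xi(1+o(1))$ whenever $\log(1/\xi)=o(n^{2/3})$.

(b) For any permitted $\Sigma$ with $0\le\varkappa_S\le c\sqrt n$, and with $\delta$ as in Theorem 3.2 or 3.3,
$$1-P_S=\bar\Phi(\varkappa_S)\exp\left\{O\Big(\frac{1+\varkappa_S}{\sqrt n}+\delta\varkappa_S^3\Big)\right\}.$$

(c) Under $H_1$ in (3.3), let $\xi$ be fixed and $\alpha_1\to\infty$. Then $1-P_U\sim\bar\Phi(\varkappa_U)$ if $\log\alpha_1=o(n^{1/3})$, and $1-P_W\sim\bar\Phi(\varkappa_W)$ if $\alpha_1=o(n^{1/4})$. If $\alpha_1=o(\sqrt n)$, then $1-P_W\ll1-P_U\ll1-P_V$.

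Outside the moderate deviation range, comparing the numbers $\varkappa_S$ can give the wrong ranking. Such a comparison leads [16, Theorem 3.4] to rank $W$ first when $\alpha_1$ is at least of order $\sqrt n$. Let $P_R$ be the power of Roy's test with its Tracy–Widom critical value.

**Theorem 3.4.** For real Gaussian data and real $T$, under $H_1$ in (3.3) with fixed $\xi$ and $\alpha_M\to\infty$,
$$1-P_R\le e^{-n/4}(1-P_W)$$
for all large $n$, whatever the divergence rates of the spikes.

## 4. Technical proofs

### 4.1. Preliminary results

Write $\|\cdot\|_k$ for the $L^k$ norm and $\|Z\|_\psi=\sup_{k\ge1}\|Z\|_k/k$. A centered real variable with $\|Z\|_\psi\le\lambda$ satisfies $\mathbb Ee^{tZ}\le e^{C\lambda^2t^2}$ for $|t|\le c/\lambda$. The symbols $\mathbb E_j$ and $\operatorname{Cov}_j$ refer to integration over $\boldsymbol x_j$ alone. Covariances are bilinear, without conjugation, while $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$.

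The following criterion is proved in Section 4.5.

**Proposition 4.1.** Let $Z$ be a real function of the columns with $\mathbb EZ=0$, $\mathbb EZ^2=1$ and $\mathbb EZ^4\le e^{C\sqrt n}$. Let $\Omega_j$ be an event not depending on $\boldsymbol x_j$, with $\mathbb P(\Omega_j^c)\le Ce^{-cn}$. Put
$$e_j=Z-\mathbb E_jZ,\qquad D_j=\mathbb E[1_{\Omega_j}e_j\mid\boldsymbol x_1,\dots,\boldsymbol x_j],\qquad\Gamma=\sum_j1_{\Omega_j}\mathbb E_j(D_je_j).$$
Suppose that, for some $\delta\ge c/n$:

(a) on $\Omega_j$, the $\psi$-norm of $e_j$ given the other columns is at most $Cn^{-1/2}$;

(b) on $\Omega_j$, the function $\varphi_j(t)=\mathbb E_j(D_je^{te_j})/\mathbb E_je^{te_j}$ satisfies $|\varphi_j''(t)|\le C\delta/n$ for $|t|\le c\sqrt n$;

(c) $\mathbb P(|\Gamma-1|>\delta y)\le Ce^{-cy^2}+Ce^{-cn}$ for all $y\ge0$.

Then $Z$ satisfies (3.2) for $x\ge0$ with $1+x\le c'\min(\sqrt n,1/\delta)$. The constants depend only on those in the hypotheses.

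**Quadratic forms.** For a column $\boldsymbol x$ and a complex matrix $A$, let $\zeta(A)=\boldsymbol x^*A\boldsymbol x-\operatorname{tr}A$. We write $\zeta_j$ when $\boldsymbol x=\boldsymbol x_j$. The Hanson–Wright inequality [19] gives
$$\|\zeta(A)\|_k\le C(\sqrt k\|A\|_F+k\|A\|),\qquad k\ge1.\tag{4.1}$$
The same bound holds for the centered forms $\boldsymbol x^\top A\boldsymbol x$ and $\boldsymbol x^*A\bar{\boldsymbol x}$. For complex entries, apply Bernstein's inequality to the diagonal, decouple the remaining terms, and separate real and imaginary parts. Direct expansion gives
$$\mathbb E\zeta(A_1)\zeta(A_2)=\langle A_1,A_2\rangle:=\operatorname{tr}A_1A_2+\langle A_1,A_2\rangle_0,\tag{4.2}$$
where $\langle A_1,A_2\rangle_0=\alpha_x\operatorname{tr}A_1A_2^\top+\beta_x\sum_i(A_1)_{ii}(A_2)_{ii}$.

**Lemma 4.1.** If $\|A\|_F\le c$, then $|\mathbb Ee^{\zeta(A)}-e^{\langle A,A\rangle/2}|\le C\|A\|$. Moreover, for any nonzero matrices,
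$$|\mathbb E\zeta(A_1)\zeta(A_2)\zeta(A_3)|\le C\prod_l\|A_l\|_F\sum_l\frac{\|A_l\|}{\|A_l\|_F}.\tag{4.3}$$

**Resolvents.** In estimates involving spectral parameters, $\lesssim$, $\gtrsim$ and $O(\cdot)$ may hide a constant times a fixed power of $1/\eta$ for each parameter. Such powers are harmless by (2.4).

The numbers $1$ and $(y-z)^{-1}$, $y\ge0$, lie in a convex sector $\mathcal S_z$ of opening $\pi-|\arg z|$. Taking $y=|z|$ in the definition of $\eta$ shows that $\sin(|\arg z|/2)\ge\eta$. Projection on the bisector therefore gives
$$\Big|\sum_iy_i\Big|\ge\eta\sum_i|y_i|\qquad(y_i\in\mathcal S_z).\tag{4.4}$$
In particular, every fixed derivative of $\log(1+y)$ is $O(1)$ on $\mathcal S_z$.

Call a nonnegative definite matrix $B'$ *regular* if
$$C_0^{-1}(\Sigma+I)\le B'+I\le C_0(\Sigma+I).\tag{4.5}$$

**Lemma 4.2.** For a suitable $C_0$, the matrix $B$ is regular with probability at least $1-Ce^{-cn}$. The same holds after deleting one or two columns of $X$.

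Put $s=1+|z|$, $H=G(G+s)^{-1}$ and $\kappa(z)^2=(1+\operatorname{tr}H^2)/n$. Then $n^{-1/2}\le\kappa\le C$. For two parameters, let $\bar\kappa=\max(\kappa(z_1),\kappa(z_2))$. Dyadic summation in (2.4) gives
$$\int\eta^{-k}d|\nu|\le C_kw,\qquad\int\kappa^2\eta^{-k}d|\nu|\le C_k(u+v).\tag{4.6}$$
If $B'$ is regular, then $T^*(B'+s)^{-1}T\le C_0H$ and $\|(B'+s)(B'-z)^{-1}\|\le1/\eta$. Hence $Q'=T^*(B'-z)^{-1}T$ satisfies
$$Q'=H^{1/2}\widetilde QH^{1/2}\ \text{ with }\|\widetilde Q\|\lesssim1,\qquad\|Q'\|\lesssim1,\qquad\|Q'\|_F\lesssim\sqrt n\,\kappa.\tag{4.7}$$

Let $Q=T^*(B-z)^{-1}T$ and $\ell(z)=\operatorname{tr}\log(I-B/z)$. Subscripts on $B,Q,\ell$ indicate deleted columns. Put
$$\beta_j=\frac1{1+\boldsymbol x_j^*Q_j\boldsymbol x_j/n},\qquad b_j=\frac1{1+\operatorname{tr}Q_j/n},\qquad\varepsilon_j=\frac{\zeta_j(Q_j)}n,\qquad A_j=\frac1n\int b_jQ_j\,d\nu.$$
By (4.4), $|\beta_j|,|b_j|\le1/\eta$. For a fixed $j$, a check mark, as in $\check Q_j$, means that columns $j+1,\dots,n$ have been replaced by independent copies.

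We may assume $f(0)=0$. The statistics and resolvents above are then bounded by fixed powers of $\Lambda$, $1/\eta$ and $n+\|X\|_F$. Since $\log\Lambda=O(\sqrt n)$, their restrictions to an event of probability at most $Ce^{-cn}$ are exponentially small in each fixed $L^k$. We call such terms *negligible*. In computing fixed moments, we may thus treat the matrices in Lemma 4.2 as regular.

The rank-one determinant formula reads
$$\ell=\ell_j+\log(1+\operatorname{tr}Q_j/n+\varepsilon_j).\tag{4.8}$$
Expand it to second order in $\varepsilon_j$, with remainder $O(|\varepsilon_j|^3)$. When $B_j$ and $\check B_j$ are regular, (4.3) bounds the products of degree three, and (4.1) bounds those of higher degree. This gives
$$\operatorname{Cov}_j(\ell(z_1),\check\ell(z_2))=\frac{b_j(z_1)\check b_j(z_2)}{n^2}\langle Q_j(z_1),\check Q_j(z_2)\rangle+O\Big(\frac{\bar\kappa^2}{n^2}\Big).\tag{4.9}$$

**Lemma 4.3.** For spectral parameters of modulus at most $n^2\Lambda$,
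$$|\mathbb E\ell(z)-\mathcal M(z)|\lesssim\frac{1+\log_+(\Lambda/s)}n,\qquad|\operatorname{Cov}(\ell(z_1),\ell(z_2))-\mathcal K(z_1,z_2)|\lesssim\frac{\bar\kappa^2}n.$$

**Lemma 4.4.** If $B_j$ is regular, then $\|A_j\|\le Cw/n$ and $\|A_j\|_F\le Cv/\sqrt n$.

**Lemma 4.5.** Let $Y_j=\langle A_j,\check A_j\rangle$ and $\lambda=\delta v^2n^{-3/2}$. Up to a negligible term, $Y_j-\mathbb EY_j$ equals a real variable $S_j$ with $\mathbb Ee^{tS_j}\le\exp(Cn\lambda^2t^2)$ for $|t|\le c/\lambda$.

All lemmas are proved in Section 5.

### 4.2. Proof of Theorem 3.1

Let $\bar L=\int\ell\,d\nu$. By (2.3), $\bar L=L_f$ whenever $B$ is regular, so their difference is negligible.

Integrate Lemma 4.3 against $\nu$. By (2.4), the error in the mean is at most $Cw/n$ if $\gamma>0$, and at most $C(1+\log\Lambda)/n$ if $\gamma<0$. Both are at most $Cv/\sqrt n$. By (4.6), the error in the variance is at most $Cw(u+v)/n=C\delta v^2$. This proves (3.1).

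Now $\varsigma^2=\operatorname{Var}\bar L\ge cv^2$. We apply Proposition 4.1 to $Z=(\bar L-\mathbb E\bar L)/\varsigma$, with $\Omega_j=\{B_j\text{ is regular}\}$.

*Condition (a).* The first-order Taylor remainder in (4.8) is $O(\min(|\varepsilon_j|,|\varepsilon_j|^2))$. On $\Omega_j$, its conditional $L^k$ norm is $O(k/n)$ by (4.1): use the square for $k\le n$ and the first power for $k>n$. Hence, conditionally,
$$\varsigma e_j=\zeta_j(A_j)+\rho_j,\qquad\|\rho_j\|_\psi\le Cw/n.\tag{4.10}$$
Lemma 4.4 and $w\le\sqrt n\,v$ now give (a).

*Condition (b).* Averaging (4.10) over the later columns gives $\varsigma D_j=\zeta_j(\tilde A_j)+\tilde\rho_j$. By Minkowski's inequality, $\tilde A_j$ and $\tilde\rho_j$ obey the same bounds as $A_j$ and $\rho_j$.

For complex $|t_1|,|t_2|\le c\sqrt n$, put $F=(t_1\tilde A_j+t_2A_j)/\varsigma$. If $c$ is small, then $\|F\|_F$ and the $\psi$-norm of $(t_1\tilde\rho_j+t_2\rho_j)/\varsigma$ are small. This $\psi$-norm and $\|F\|$ are also at most $C\sqrt n\,\delta$. Hence $\mathbb E_je^{t_1D_j+t_2e_j}$ lies within $1/2$ of $1$, and Lemma 4.1 with Hölder's inequality gives
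$$\log\mathbb E_je^{t_1D_j+t_2e_j}=\tfrac12\langle F,F\rangle+O(\sqrt n\,\delta).$$
The leading term is quadratic in $(t_1,t_2)$. Applying $\partial_{t_1}\partial_{t_2}^2$ to the left side at $(0,t)$ gives $\varphi_j''(t)$. Cauchy's estimate on a smaller polydisc therefore yields $|\varphi_j''(t)|\le C\delta/n$.

*Condition (c).* The conditional expectation defining $D_j$ is an average over the resampled columns. Integrating (4.9) thus gives, up to a negligible term,
$$\varsigma^2\Gamma=\sum_j\mathbb E[Y_j\mid X]+O(\delta v^2).$$
Also $\mathbb E\Gamma=\sum_j\mathbb ED_j^2=1+O(e^{-cn})$. Let $S=\sum_j\mathbb E[S_j\mid X]$. By Jensen's inequality and Lemma 4.5,
$$\mathbb Ee^{tS}\le\max_j\mathbb Ee^{tnS_j}\le\exp(C\delta^2v^4t^2),\qquad|t|\le\frac{c\sqrt n}{\delta v^2}.$$
Chernoff's bound for $S$ and Markov's inequality for the negligible terms prove (c).

Thus $Z$ satisfies (3.2). By (3.1), the event $\{Y>x\}$ agrees with $\{Z>x'\}$ outside a set of probability at most $Ce^{-cn}$, where $|x'-x|\le C(n^{-1/2}+\delta x)$. This shift changes $\log\bar\Phi$ by at most $C(1+x)|x'-x|$. If $x'<0$, use the opposite tail and take complements. The exceptional set is harmless because the tail probabilities are at least $e^{-C(1+x^2)}$ and $x\le c\sqrt n$ with $c$ small. The lower tail and the exact standardization are treated in the same way. ∎

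### 4.3. Proofs of Theorems 3.2 and 3.3

For $U$, let $\nu$ be the unit mass at $-1$. For $V$, let $\nu(dz)=dz/\{2\pi i(z+1)^2\}$ on $|z+1|=1/2$. These measures give the stated parameters, with $v\asymp1$ and $\delta\asymp1/n$. It remains to bound the variances from below.

At $z=-1$ we have $c\le b\le1$, by Step 2 in the proof of Lemma 4.3. The matrices $N$ and $N'=bN(I-N)/(1-a)$ are nonnegative definite. Write
$$\mathcal K=\frac1n\langle N(z_1),N(z_2)\rangle+\sum_{l\ge2}\frac{a^l+\alpha_x^l\tilde a^l}l.$$
At $(-1,-1)$, every term and its mixed derivative $\partial_1\partial_2$ are nonnegative. For the first term this follows from (4.2). For the others, use that a product of two nonnegative definite matrices has nonnegative trace. Keeping only $a^2/2$ gives
$$\sigma_U^2\ge\tfrac12(n^{-1}\operatorname{tr}N^2)^2,\qquad\sigma_V^2\ge(n^{-1}\operatorname{tr}NN')^2.$$
Both are bounded below by Assumption 4. This proves Theorem 3.2.

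For $W$, the stated moments are exact by (4.2). Assumption 4 gives $v^2\asymp\operatorname{tr}\Sigma^2/n$ and $w\asymp\alpha_1$. Moreover,
$$n\sigma_W^2=(\mathbb E|x_{11}|^4-1)\sum_iG_{ii}^2+\sum_{i\ne k}(|G_{ik}|^2+\alpha_xG_{ik}^2).$$
The last sum is nonnegative. Since $\operatorname{tr}GG^\top\ge0$, it is also at least $\sum_{i\ne k}|G_{ik}|^2-\sum_iG_{ii}^2$. Hence $\sigma_W^2\ge cv^2$. By (3.1), Theorem 3.1 applies. ∎

### 4.4. Proofs of Corollary 3.1 and Theorem 3.4

Parts (a) and (b) are (3.2) at $x=z_\xi$ and $x=\varkappa_S$.

For (c), compare equation (2.2) at $z=-1$ under the two hypotheses. The equations differ by at most $M/n$, and $b+pb/\{n(1+b)\}$ has slope at least one. So the solutions differ by at most $M/n$. It follows that
$$\mu_U-\mu_U^0=\sum_{i\le M}\log\alpha_i+O(1),\qquad\mu_V-\mu_V^0=O(1),$$
where we used $\mu_V=n(1-b)+O(1)$. Thus $\varkappa_U\asymp\log\alpha_1$ and $\varkappa_V=O(1)$. If $\alpha_1=o(\sqrt n)$, then for $W$ we have $\varkappa_W\asymp\alpha_1$ and $\delta\asymp\alpha_1/n$, so $\delta\varkappa_W^3=o(\varkappa_W^2)$. Part (c) follows from (b) and Remark 3.1.

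For Theorem 3.4, rotate so that $\Sigma$ is diagonal. The entries $B_{ii}\sim\alpha_i\chi_n^2/n$ are then independent. Roy's critical value is bounded by a constant $q$, so
$$1-P_R\le\prod_{i\le M}\mathbb P(B_{ii}\le q).$$
By the classical CLT, $\mathbb P(\sum_{i>M}B_{ii}\le p+z_\xi\sigma_W^0-2Mq)$ is bounded below by some $c_1>0$. Therefore
$$1-P_W\ge c_1\prod_{i\le M}\mathbb P(B_{ii}\le2q).$$
A change of variables gives $\mathbb P(\chi_n^2\le2y)\ge2^{n/2}e^{-y/2}\mathbb P(\chi_n^2\le y)$. Apply this with $y=nq/\alpha_i=o(n)$, and use $\frac12\log2>\frac14$. ∎

### 4.5. Proof of Proposition 4.1

*Step 1: tilting.* The $D_j$ are martingale differences with conditional $\psi$-norm at most $Cn^{-1/2}$, and $\|Z-\sum_jD_j\|_2\le Ce^{-cn}$. Hence
$$\mathbb P(|Z|>y)\le Ce^{-cy^2},\qquad0\le y\le\sqrt n.\tag{4.11}$$
Put $\omega=e^{tZ}1\{|Z|\le\sqrt n\}$ and $m(t)=\mathbb E\omega$. Let $\mathbb P^t$ have density $\omega/m(t)$, with expectation $\mathbb E^t$. Throughout, $0\le t\le c\sqrt n$ with $c$ small.

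By (4.11) and $e^y\ge1+y$, we have $1/2\le m(t)\le Ce^{Ct^2}$. Cauchy–Schwarz then gives $\mathbb P^t(E)\le Ce^{Ct^2}\mathbb P(E)^{1/2}$ for every event $E$. Since $|\Gamma|\le C$, integrating (c) yields
$$\mathbb E^t|\Gamma-1|\le C\delta(1+t).\tag{4.12}$$

*Step 2: a Stein inequality.* Let $Z_j=\mathbb E_jZ$ and $\omega_j=e^{tZ}1_{\Omega_j}1\{|Z_j|\le\sqrt n\}$. The weights $\omega$ and $\omega_j$ differ with probability at most $Ce^{-cn}$, and their $L^4$ norms are at most $Ce^{t\sqrt n}$. They may therefore be interchanged below with exponentially small error.

Under the weight $\omega_j$, the conditional law $\pi_j$ of $\boldsymbol x_j$ has density proportional to $e^{te_j}$. Under $\pi_j$, both $D_j$ and $e_j$ still have $\psi$-norm at most $Cn^{-1/2}$. Moreover, $D_j$ has mean $\varphi_j(t)$, and its covariance with $e_j$ is $\varphi_j'(t)$.

Let $g$ be absolutely continuous with $|g|,|g'|\le1$, and put $o_j=\sup_{|y|\le|e_j|}|g'(Z_j+y)-g'(Z_j)|$. Expanding $g$ about $Z_j$ gives
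$$\big|\pi_j[D_jg(Z)-\varphi_j(t)g(Z)-\varphi_j'(t)g'(Z)]\big|\le C\pi_j[(n^{-1}+D_j^2+e_j^2)o_j].$$
By (b),
$$\sum_j1_{\Omega_j}\varphi_j(t)=t\Gamma+O(\delta t^2),\qquad\sum_j1_{\Omega_j}\varphi_j'(t)=\Gamma+O(\delta t).$$
Summing over $j$ and using (4.12), we obtain
$$\big|\mathbb E^t[(Z-t)g(Z)-g'(Z)]\big|\le C\delta(1+t^2)+\frac C{m(t)}\sum_j\mathbb E[\omega_j(n^{-1}+D_j^2+e_j^2)o_j].\tag{4.13}$$

*Step 3: normal approximation under $\mathbb P^t$.* Put $\Delta_t=n^{-1/2}+\delta(1+t^2)$. We make four choices of $g$.

First take $g=1$. Since $(\log m)'(t)=\mathbb E^tZ$, integration gives
$$\log m(t)=t^2/2+O(\delta(1+t^3)).\tag{4.14}$$

Second, take $g(y)=(y-t)/\sqrt{1+(y-t)^2}$. Then $o_j\le C|e_j|$, so
$$\mathbb E^t|Z-t|\le C(1+\Delta_t).\tag{4.15}$$

Third, following the concentration approach to Stein's method [6], take $g(y_0)=0$ and $g'(y)=e^{-|y-y_0|/h}$, where $h=C_1n^{-1/2}$. Then $|g|\le h$ and $o_j\le g'(Z_j)(e^{|e_j|/h}-1)$. Jensen's inequality gives $g'(Z_j)\le C\pi_j[g'(Z)]$. So the last term of (4.13) is at most $(C/C_1)\mathbb E^tg'(Z)$, up to an exponentially small error. For large $C_1$ it can be absorbed, and (4.15) gives
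$$\sup_{y_0}\mathbb E^te^{-|Z-y_0|/h}\le C\Delta_t.\tag{4.16}$$

Finally, let $g$ be the bounded solution of
$$g'(y)-(y-t)g(y)=1\{y\le y_0\}-\Phi(y_0-t).$$
It satisfies $|g|,|g'|\le1$ [6, Lemma 2.3]. The equation then gives
$$o_j\le(1+|Z_j-t|)|e_j|+e^{|e_j|/h}e^{-|Z_j-y_0|/h}.$$
Integrate under $\pi_j$, replace $Z_j$ by $Z$ using Jensen's inequality as before, and apply (4.15) and (4.16). We obtain
$$\sup_y|\mathbb P^t(Z-t\le y)-\Phi(y)|\le C\Delta_t.\tag{4.17}$$

*Step 4: removing the tilt.* We have
$$\mathbb P(x<Z\le\sqrt n)=m(x)e^{-x^2}\mathbb E^x[e^{-x(Z-x)}1\{Z>x\}].$$
By (4.17), the last expectation is $e^{x^2/2}\bar\Phi(x)+O(\Delta_x)$. Since $e^{x^2/2}\bar\Phi(x)\asymp1/(1+x)$, equations (4.11) and (4.14) give
$$\frac{\mathbb P(Z>x)}{\bar\Phi(x)}=e^{O(\delta(1+x^3))}\{1+O((1+x)\Delta_x)\}.$$
This proves the upper bound. It also proves the lower bound when $(1+x)\Delta_x\le c_2$, for a small constant $c_2$.

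Otherwise, put $h_1=C_2\Delta_x$ and $t=x+h_1$, with $C_2$ large. In the stated range, $h_1\le1+x$, so $\Delta_t\le8\Delta_x$. Then
$$\mathbb P^t(|Z-t|<h_1)\ge\tfrac13\min(1,h_1)\ge\frac c{1+x}.$$
The first inequality follows from (4.17) when $\Delta_x$ is below a small constant, and from (4.15) and Markov's inequality otherwise. Consequently,
$$\mathbb P(Z>x)\ge\frac{c\,m(t)e^{-t(t+h_1)}}{1+x}\ge c\,\bar\Phi(x)e^{-C(1+x)\Delta_x}.$$
The factor $c$ can be absorbed in the exponent because $(1+x)\Delta_x>c_2$. The hypotheses also hold for $-Z$, and the argument works equally with non-strict inequalities. ∎

## 5. Some derivations and calculations

**Proof of Lemma 2.1.** The logarithmic part of $f$ is represented by a point mass at $-1$. Extend $f_1$ smoothly to the left of $0$. A dyadic partition of unity gives
$$f_1'(x)=\sum_ss^{\gamma-1}g_s(x/s)\qquad\text{on }[0,C_0\Lambda],$$
where $s=1,2,4,\dots$ and $s\le C\Lambda$. The real functions $g_s$ are uniformly bounded in every $C^k$. They are supported in $[1/2,2]$ for $s>1$, and in $[-1,2]$ for $s=1$.

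By the Helffer–Sjöstrand formula [9, Chapter 8],
$$g_s(x)=\frac1\pi\int\frac{\bar\partial\tilde g_s(z)}{x-z}\,d^2z.$$
Here $\tilde g_s$ is a conjugation-symmetric extension supported in $\operatorname{supp}g_s+i[-1,1]$, with $|\bar\partial\tilde g_s|\le C_k|\Im z|^k$ for every $k$. Rescaling by $s$ and summing represents $f'$ as $\int(x-z)^{-1}\nu(dz)$. Since $\eta(sz)\ge c|\Im z|$ on these supports, (2.4) holds. Integration in $x$ gives (2.3). ∎

**Proof of Lemma 4.1.** Let $x_i$ be the coordinates of $\boldsymbol x$. Put $y_i=\sum_{k\ne i}A_{ik}x_k$, $y_i'=\sum_{k\ne i}\bar x_kA_{ki}$, and
$$h_i=A_{ii}(|x_i|^2-1)+\bar x_iy_i,\qquad g_i=h_i+x_iy_i'.$$
Then $\zeta=\sum_ih_i$, each $h_i$ is centered in $x_i$, and $\zeta-g_i$ does not depend on $x_i$. Let $r_i$ be the sum of the Euclidean norms of the $i$th row and column of $A$. Both $h_i$ and $g_i$ have $\psi$-norm at most $Cr_i$.

Let $q_i$ be the expectation of $h_ig_i$ over $x_i$. Expanding in $g_i$ and using Hölder's inequality gives
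$$\mathbb Eh_ie^{t\zeta}=t\,\mathbb Eq_ie^{t\zeta}+O(r_i^3),\qquad0\le t\le1.$$
We have $\sum_ir_i^3\le C\|A\|\|A\|_F^2$ and $\mathbb E\sum_iq_i=\langle A,A\rangle$. Each $q_i$ is the same linear combination of $A_{ii}^2$, $A_{ii}y_i$, $A_{ii}y_i'$, $y_i^2$ and $y_iy_i'$. So $\sum_iq_i$ is a constant plus linear and quadratic forms whose coefficient arrays have Euclidean norm at most $C\|A\|\|A\|_F$. Its standard deviation obeys the same bound.

Thus $\phi(t)=\mathbb Ee^{t\zeta}$ satisfies $\phi'=t\langle A,A\rangle\phi+O(\|A\|)$, which proves the first claim. For (4.3), take $A=\sum_lt_lA_l/\|A_l\|_F$ and apply Cauchy's estimate to the coefficient of $t_1t_2t_3$. ∎

**Proof of Lemma 4.2.** Consider an $n\times k$ matrix with independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-ct^2}$, all its $k$ singular values lie within $C\sqrt k+t$ of $\sqrt n$ [21, Theorem 5.39]. The proof there applies equally over $\mathbb C$.

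Hence, with probability at least $1-Ce^{-cn}$, the matrix $S=XX^*/n$ has norm at most $C$. If $\epsilon_0$ is small, its compression to the span of the eigenvectors of $G$ with eigenvalues above $\tau$ is also at least $I/2$. The first fact gives $B\le C\Sigma$.

For a unit vector $y$, write $T^*y=y_1+y_2$, with $y_1$ in that span and $y_2$ orthogonal to it. Then $|y_2|^2\le\tau$, so
$$y^*By\ge\tfrac12y_1^*Sy_1-y_2^*Sy_2\ge\tfrac14y^*\Sigma y-C.$$
This proves (4.5). The same argument applies with $n-1$ or $n-2$ columns. ∎

**Proof of Lemma 4.3.** We suppress negligible terms.

*Step 1: one resolvent.* We have $Q=Q_j-n^{-1}\beta_jQ_j\boldsymbol x_j\boldsymbol x_j^*Q_j$, and $\|\beta_j-b_j\|_k\lesssim\kappa/\sqrt n$ for fixed $k$. Let $A$ be deterministic. By (4.1) and (4.7), $\operatorname{tr}A(Q-Q_j)$ differs from $-b_j\operatorname{tr}(Q_jAQ_j)/n$ by $O(\|H^{1/2}AH^{1/2}\|_F/n)$ in $L^2$. These facts and the Efron–Stein inequality give
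$$\mathbb E\|Q-Q_j\|_{\rm tr}\lesssim\kappa^2,\quad\|\mathbb E(Q-Q_j)\|_F\lesssim\frac\kappa{\sqrt n},\quad\operatorname{Var}\operatorname{tr}AQ\lesssim\frac{\|H^{1/2}AH^{1/2}\|_F^2}n.\tag{5.1}$$
The same argument applies after any fixed number of columns has been deleted.

*Step 2: its deterministic approximation.* Put $\hat b=\mathbb E\beta_1$ and $\hat m=-\hat b/z$. By the Schur complement formula, $\hat m$ is the Stieltjes transform of the expected spectral distribution of $X^*GX/n$.

Regularity gives $\hat m(-1)\ge c$. Also, (2.2) gives $1-b(-4\tau^2)\le\epsilon_0+1/4\le1/2$, so $\underline m(-1)\ge c$. By (4.4), $|\hat m(z)|\ge\eta\hat m(-1)/s$, and likewise for $\underline m$. Since $|z|\ge\eta s$, we get $1\lesssim|b|,|\hat b|\lesssim1$. Define
$$\Pi=G(bG-z)^{-1}=N/b,\qquad\hat\Pi=G(\hat bG-z)^{-1},\qquad\hat N=\hat b\hat\Pi.$$
By (4.4), $\Pi$ and $\hat\Pi$ obey the bounds (4.7).

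The identity $Q-\hat\Pi=Q(\hat b-XX^*/n)\hat\Pi$ and the rank-one formula give
$$\mathbb E\operatorname{tr}A(Q-\hat\Pi)=-\operatorname{Cov}(\beta_1,\boldsymbol x_1^*\hat\Pi AQ_1\boldsymbol x_1)-\frac{\hat b}n\mathbb E\beta_1\boldsymbol x_1^*Q_1\hat\Pi AQ_1\boldsymbol x_1.\tag{5.2}$$
By (4.1) and (5.1), the right side is $O(\kappa n^{-1/2}\|\hat\Pi A\|_F)$. Taylor expansion gives $\hat b=(1+\mathbb E\operatorname{tr}Q_1/n)^{-1}+O(\kappa^2/n)$. Taking $A=I$, we conclude that
$$\epsilon:=\frac1{\hat b}-1-\frac1n\operatorname{tr}\hat\Pi=\frac{b-\hat b}{b\hat b}\Big(1-\frac1n\operatorname{tr}N\hat N\Big)=O\Big(\frac{\kappa^2}n\Big).\tag{5.3}$$
The middle equality follows from (2.2).

To invert this relation, put $\hat y=n^{-1}\sum_i\alpha_i|1+\alpha_i\hat m|^{-2}\ge0$. Direct calculation gives
$$1-\|\hat N\|_F^2/n=(\hat y-z)\hat m+\hat b\epsilon.$$
The first term on the right is a quotient of two elements of $\mathcal S_z$, so its argument has modulus at most $\pi-|\arg z|$. The left side is real. Hence $\|\hat N\|_F^2/n\le1+O(|\epsilon|)$. The same identity for $\underline m$ has no error term, and gives
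$$1-\|N\|_F^2/n\ge\eta s|\underline m|\gtrsim1.\tag{5.4}$$
In particular, $1-|a|\gtrsim1$ and $1-|\tilde a|\gtrsim1$.

If $n\ge C\eta^{-C}$, these bounds show that the last factor in the middle expression of (5.3) has modulus $\gtrsim1$. So $|\hat b-b|\lesssim\kappa^2/n$. Otherwise this estimate is trivial, because $\kappa^2/n\ge n^{-2}\gtrsim1$. With (5.1) and (5.2), we obtain
$$\|\mathbb EQ-\Pi\|_F\lesssim\kappa/\sqrt n,\qquad\|b_j-b\|_2+\|\mathbb E_j\beta_j-b\|_2\lesssim1/n.\tag{5.5}$$
By (5.1), these bounds also persist when further columns are deleted.

*Step 3: two resolvents.* Fix $j$ and put $\theta=(j-1)/n$. Evaluate unchecked quantities at $z_1$ and checked ones at $z_2$. Let $(P,\Pi_2,\iota)$ be either $(\check Q_j,\Pi(z_2),1)$ or $(\check Q_j^\top,\Pi(z_2)^\top,\alpha_x)$. For deterministic $A$ with $\|A\|\lesssim1$, put $\Psi(A)=n^{-1}\mathbb E\operatorname{tr}AQ_jP$.

Let $\beta_{jk}=(1+\boldsymbol x_k^*Q_{jk}\boldsymbol x_k/n)^{-1}$. From $Q_j-\Pi=\Pi(b-n^{-1}\sum_{k\ne j}\boldsymbol x_k\boldsymbol x_k^*)Q_j$ and (5.5),
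$$n\Psi(A)=\operatorname{tr}A\Pi\Pi_2+\frac1n\sum_{k\ne j}\mathbb E\big[b\operatorname{tr}A\Pi Q_jP-\beta_{jk}\boldsymbol x_k^*Q_{jk}PA\Pi\boldsymbol x_k\big]+O(\bar\kappa^2).$$
Let $P_k$ be $P$ with $\boldsymbol x_k$ deleted, so that $P_k=P$ for $k>j$. By (5.1), deleting $\boldsymbol x_k$ inside the trace costs $O(\bar\kappa^2)$. If we also replace $P$ by $P_k$ in the quadratic form, the summand becomes
$$\mathbb E[(b-\beta_{jk})\boldsymbol x_k^*Q_{jk}P_kA\Pi\boldsymbol x_k]=O(\bar\kappa^2).$$
Here (5.5) bounds the product of the conditional means, and (4.1) bounds the conditional covariance.

For $k<j$, this replacement leaves the extra term
$$n\,\mathbb E\Big[\beta_{jk}\check\beta_{jk}\cdot\frac{\boldsymbol x_k^*Q_{jk}P_k\boldsymbol y}n\cdot\frac{\boldsymbol y^*P_kA\Pi\boldsymbol x_k}n\Big],$$
where $\boldsymbol y=\boldsymbol x_k$ in the first case and $\boldsymbol y=\bar{\boldsymbol x}_k$ in the second. Each of the four factors has conditional fluctuation $O(\bar\kappa/\sqrt n)$. Terms with exactly one centered factor have mean zero, so replacing all four by their conditional means costs $O(\bar\kappa^2)$. By (5.1) and (5.5), the extra term is therefore
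$$\iota\,b(z_1)b(z_2)\Psi(I)\operatorname{tr}A\Pi\Pi_2+O(\bar\kappa^2).$$
Solving first for $A=I$, with the help of (5.4), gives
$$\Psi(A)=\frac{n^{-1}\operatorname{tr}A\Pi\Pi_2}{1-\theta\iota\,b(z_1)b(z_2)n^{-1}\operatorname{tr}\Pi\Pi_2}+O\Big(\frac{\bar\kappa^2}n\Big).\tag{5.6}$$
Next, (5.1) gives $\sum_i\operatorname{Var}(AQ_j)_{ii}\lesssim n^{-1}\sum_iH_{ii}(AHA^*)_{ii}\lesssim\kappa^2$. Together with (5.5), this yields
$$\sum_i\mathbb E(AQ_j)_{ii}(\check Q_j)_{ii}=\sum_i(A\Pi(z_1))_{ii}\Pi_{ii}(z_2)+O(\bar\kappa^2).\tag{5.7}$$

*Step 4: the covariance.* The martingale decomposition gives
$$\operatorname{Cov}(\ell(z_1),\ell(z_2))=\sum_j\mathbb E\operatorname{Cov}_j(\ell(z_1),\check\ell(z_2)).$$
By (4.9) and (5.5)–(5.7), this equals
$$\frac1n\sum_{\theta\in\{0,1/n,\dots,1-1/n\}}\Big\{\frac a{1-\theta a}+\frac{\alpha_x\tilde a}{1-\theta\alpha_x\tilde a}+\beta_xd\Big\}+O\Big(\frac{\bar\kappa^2}n\Big).$$
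The corresponding integral over $[0,1]$ is $\mathcal K$, and the Riemann sum error is $O(\bar\kappa^4/n)$.

*Step 5: the mean.* Take $A=I$ in (5.2) and expand $\beta_1$ in $\varepsilon_1$. The covariance of the conditional means is $O(\kappa/n)$, by (5.1) and (5.5). Terms of degree at least three in centered quadratic forms are bounded by (4.3) and (4.1). The same expansion applies to the rank-one formula and to $\hat b$. We get
$$\mathbb E\operatorname{tr}(Q-\hat\Pi)=\frac{b^2}n\mathbb E\langle\Pi Q_1,Q_1\rangle_0+O(\kappa/n),$$
$$\mathbb E\operatorname{tr}(Q_1-Q)=\frac bn\mathbb E\operatorname{tr}Q_1^2+O(\kappa/n),$$
$$\frac1{\hat b}=1+\frac1n\mathbb E\operatorname{tr}Q_1-\frac b{n^2}\mathbb E\langle Q_1,Q_1\rangle+O(\kappa/n^2).$$
Hence $\epsilon=-bn^{-2}\mathbb E\langle(I-N)Q_1,Q_1\rangle_0+O(\kappa/n^2)$.

Apply (5.6) and (5.7) with $j=n$ and $z_1=z_2=z$, noting that $Q_1$ and $Q_n$ have the same law. This gives $\epsilon=-\mathcal H/(nb)+O(\kappa/n^2)$, where
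$$\mathcal H=\frac{\alpha_x\operatorname{tr}(I-N)NN^\top}{n(1-\alpha_x\tilde a)}+\frac{\beta_x}n\sum_i\big((I-N)N\big)_{ii}N_{ii}.$$
Since $z\ell'(z)=\sum_j(\beta_j-1)$, equation (5.3) yields
$$z\,\mathbb E\ell'(z)=n(b-1)+\frac{b\mathcal H}{1-a}+O(\kappa/n).$$
Differentiating (2.2) gives $zN'=-bN(I-N)/(1-a)$. It follows that the main term above is $z\mathcal M'(z)$.

Integrate along the ray from $z$ to the circle of radius $n^2\Lambda$. On that circle, both $\mathbb E\ell$ and $\mathcal M$ are $O(1/n)$. Along the ray, $\eta$ does not decrease, and $\kappa(z)\le n^{-1/2}+C\min(1,\Lambda/|z|)$. This gives the bound for the mean. ∎

**Proof of Lemma 4.4.** The operator norm bound follows from (4.6) and (4.7). So does the Frobenius bound when $\gamma<0$, since then $w=1$.

Let $\gamma>0$, and use the right side of (2.3) to redefine $f$ on all of $[0,\infty)$. Then $|f^{(l)}(x)|\le C(1+x)^{\gamma-l}$ for $l=1,2$; beyond $C_0\Lambda$ this follows from (4.6). Considering separately whether $1+x$ and $1+y$ are within a factor of two, we obtain
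$$(1+x)(1+y)\left|\frac{f'(x)-f'(y)}{x-y}\right|\le C\{(1+x)^\gamma+(1+y)^\gamma\}.\tag{5.8}$$

Let $\boldsymbol q_i$ be orthonormal eigenvectors of $B_j$, and put $\boldsymbol y=\sum_i(\boldsymbol q_i^*\Sigma\boldsymbol q_i/n)^{1/2}\boldsymbol q_i$. Then $\operatorname{tr}Q_j/n=\boldsymbol y^*(B_j-z)^{-1}\boldsymbol y$. Let $\rho$ be the spectral measure of $B_j+\boldsymbol y\boldsymbol y^*$ at $\boldsymbol y$. The rank-one formula gives $b_j(z)=1-\int(y-z)^{-1}\rho(dy)$. Consequently,
$$nA_j=T^*g(B_j)T,\qquad g(x)=f'(x)+\int\frac{f'(x)-f'(y)}{x-y}\,\rho(dy).$$

Put $P=I+B_j$ and
$$J_t=\int(1+y)^{t-1}\rho(dy)=\boldsymbol y^*(P+\boldsymbol y\boldsymbol y^*)^{t-1}\boldsymbol y.$$
Then $J_0\le1$. Regularity and Hölder's inequality give
$$\boldsymbol y^*P^{t-1}\boldsymbol y\le Cn^{-1}\operatorname{tr}P^t\le Cv^{t/\gamma},\qquad0<t\le2\gamma.$$
If $\gamma\le1$, then $(P+\boldsymbol y\boldsymbol y^*)^{\gamma-1}\le P^{\gamma-1}$ by operator monotonicity, so $J_\gamma\le Cv$. If $\gamma>1$, let $l=\lceil\gamma\rceil\le2\gamma$. Then $J_l$ is a sum of products $\prod_i\boldsymbol y^*P^{l_i-1}\boldsymbol y$ with $l_i\ge1$ and $\sum_il_i=l$. Thus $J_l\le Cv^{l/\gamma}$, and again $J_\gamma\le J_l^{\gamma/l}\le Cv$.

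By (5.8), $(1+x)|g(x)|\le C\{(1+x)^\gamma+v\}$. Since $\|P^{-1/2}T\|\le C$, we conclude that $n\|A_j\|_F\le C\|Pg(B_j)\|_F\le C\sqrt n\,v$. ∎

**Proof of Lemma 4.5.** The variable $Y_j$ is real, because $A_j$ and $\check A_j$ are Hermitian. It depends on at most $2n$ independent columns. Fix one of them, $\boldsymbol x$, and condition on the rest. Delete $\boldsymbol x$ from $B_j$ and $\check B_j$ wherever it occurs, and mark the resulting objects by a subscript $0$. Suppose that both resulting matrices are regular. We claim that, for some $Y_0$ not depending on $\boldsymbol x$,
$$\|Y_j-Y_0\|_k\le Ck\lambda,\qquad1\le k\le n.\tag{5.9}$$
All norms in the proof of this claim are conditional. We use that $|\boldsymbol x|^2/n$ is bounded in $L^k$ for $k\le Cn$.

If $\boldsymbol x$ occurs in $B_j$, the rank-one formula gives $b_jQ_j-b_0Q_0=E_1+E_2$, where
$$E_1=\frac{\chi b_0}{n^2}(\boldsymbol x^*Q_0^2\boldsymbol x)Q_0,\qquad E_2=-\frac\chi nQ_0\boldsymbol x\boldsymbol x^*Q_0,\qquad\chi=\frac{b_j}{1+\boldsymbol x^*Q_0\boldsymbol x/n}.$$
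Here $|\chi|\lesssim1$ and $\|\chi-b_0^2\|_k\lesssim\sqrt{k/n}$. The same formulas hold for the checked objects. If $\boldsymbol x$ does not occur, the corresponding increment is zero.

*Linear terms.* Let $F=\check A_0+\alpha_x\check A_0^\top+\beta_x\operatorname{diag}\check A_0$. The proof of Lemma 4.4 used only regularity, so $\|F\|_F\le Cv/\sqrt n$. We have
$$\langle E_1+E_2,\check A_0\rangle=\frac\chi n\boldsymbol x^*K\boldsymbol x,\qquad K=\frac{b_0}n\operatorname{tr}(Q_0F)Q_0^2-Q_0FQ_0.$$
Here $\|K\|_F\lesssim\|F\|_F$ and $|\operatorname{tr}K|\lesssim\sqrt n\|F\|_F$. By (4.1), this term is within $O(kvn^{-3/2})$ of $b_0^2\operatorname{tr}K/n$ in $L^k$. Integration against $\nu/n$ gives a contribution of at most $Ckwvn^{-5/2}\le Ck\lambda$. The other linear term is symmetric.

*The cross term.* We have $|\langle F_1,F_2\rangle|\le C\|F_1\|\|F_2\|_{\rm tr}$, together with $\|E_1\|\lesssim|\boldsymbol x|^2/n^2$ and $\|E_l\|_{\rm tr}\lesssim|\boldsymbol x|^2/n$. So every cross term containing $E_1$ or $\check E_1$ is $O(1/n)$ in $L^k$. The remaining term is
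$$\langle E_2,\check E_2\rangle=\chi\check\chi\,(g_1g_2+\alpha_xg_3g_4+\beta_xg_5),$$
where
$$ng_1=\boldsymbol x^*Q_0\check Q_0\boldsymbol x,\quad ng_2=\boldsymbol x^*\check Q_0Q_0\boldsymbol x,\quad ng_3=\boldsymbol x^*Q_0\check Q_0^\top\bar{\boldsymbol x},\quad ng_4=\boldsymbol x^\top\check Q_0^\top Q_0\boldsymbol x,$$
$$n^2g_5=\sum_i(Q_0\boldsymbol x)_i(\boldsymbol x^*Q_0)_i(\check Q_0\boldsymbol x)_i(\boldsymbol x^*\check Q_0)_i.$$
For $l\le4$, $g_l$ has mean $O(\bar\kappa^2)$ and $L^k$ fluctuation $O(\sqrt{k/n})$. In $g_5$, bound two factors by their maxima over $i$, which are maxima of sub-Gaussian variables. Apply Cauchy–Schwarz and (4.1) to the other two. This gives
$$\|g_5\|_k\lesssim n^{-2}(k+\log n)(n\bar\kappa^2+k).$$
So the cross term is within $O(k/n+k\bar\kappa^2/\sqrt n)$ of a constant in $L^k$. By (4.6), integration against $\nu\otimes\nu/n^2$ gives a contribution of at most
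$$Ck\{w^2n^{-3}+w(u+v)n^{-5/2}\}\le Ck\lambda.$$
This proves (5.9).

Taking $k=n$ in (5.9) shows that $|Y_j-Y_0|\le Cn\lambda$ with conditional probability at least $1-e^{-n}$. Set $Y_j-Y_0$ to zero when this bound or regularity fails. The change is negligible, and the resulting variable has conditional $\psi$-norm at most $C\lambda$. Center it in $\boldsymbol x$ and average over the later columns. Up to a negligible term, this is the martingale difference of $Y_j$ belonging to $\boldsymbol x$. The sum $S_j$ of these at most $2n$ differences satisfies the required exponential bound. ∎
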